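\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{aysep={}}
\usepackage[total={6.4in,8.6in]}{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hLambda}{\widehat{\Lambda}}

\begin{document}

\title{\bf A Leave-One-Out Proof of Asymptotic Linearity for Semi-Supervised Treatment Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When covariates are recorded for many patients but treatments and outcomes for few, a linear treatment regime can be estimated by imputing the treatment contrast with a kernel smoother. Gunn, Lu and Song (2022) stated root-$n$ expansions for this estimator and for a refitted version of it. We give a short proof based on deleting a single observation. It keeps their bandwidth conditions, requires only two moments of the outcome, and uses no uniform convergence rates. A condition on the boundary of the support, implicit in their argument, is made explicit. For second-order kernels on a regular support we obtain the stated expansion. For higher-order kernels that expansion is false in general. We prove it with a nonrandom centering, bound the centering, and show by examples that neither new term in the bound can be dropped. The refitted estimator needs no centering for any order or dimension, provided the propensity score is estimated at the parametric rate or a specified slower one.
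\end{abstract}

\section{Introduction}

A treatment regime recommends a treatment on the basis of a patient's covariates. Electronic medical records are an attractive source for learning such rules, but they often supply reliable treatment and outcome data for only a small `labeled' subsample. \citet{gls}, hereafter GLS, proposed to estimate the treatment contrast by kernel regression on that subsample, impute it for the `unlabeled' patients, and fit a linear rule to the imputed values. Their Theorem~1 states that the coefficients are asymptotically linear. Their Theorem~2 states the same after a cross-validated refitting step. All our references are to the preprint of March 2022.

The closest earlier work is \citet{cc}, on semi-supervised linear regression. With $n$ labeled subjects, $p$ covariates and bandwidth $h$, their Theorem~3.1 relies on uniform convergence results for kernel estimators \citep{newey,hansen}. It assumes $\log n/(n^{1/2}h^p)\to0$ and excludes boundary effects by assumption. GLS follow this route under the weaker condition $\log n/(nh^p)\to0$. They linearize the kernel ratio and show that the remainder is $o_p(1)$, whereas the theorem requires $o_p(n^{-1/2})$. For the refitted estimator they refer to the proof of Theorem~3.2 of \citet{cc}.

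We do not linearize the ratio, so this remainder never appears. Instead we delete one labeled observation. The resulting change in the integrated imputation error, multiplied by $n$, converges to the influence function, and the Efron--Stein inequality turns this into asymptotic linearity about the mean. The same deletion expresses the mean as an integral against an even kernel, which Taylor's formula bounds. The only uniform statement needed is that the denominator stays away from zero.

The original statements cannot be proved exactly as printed, because they admit counterexamples. We prove the first up to an explicit nonrandom centering, which determines exactly when the printed conclusion holds. We prove the conclusion of the second once the accuracy of the propensity estimate is specified. Both results use a boundary condition without which the estimators need not be defined.

Several ingredients have precedents. The variance inequality is due to \citet{es}. \citet{devroye} applied inequalities of this kind to kernel estimators, and \citet{csa} used leave-one-out stability in semiparametric estimation. \citet{lh} showed that the weights implicit in a linear smoother estimate inverse propensity scores; see \citet{hd} for series regression. Cancellation of first-order bias away from the boundary is known for nearest neighbor matching \citep{ai,vty}, and \citet{cj} studied the bias that small bandwidths cause in kernel-based semiparametric estimators. Our treatment of refitting is the usual cross-fitting argument \citep{cc,dml}, combined with the double robustness of inverse-weighted least squares \citep{robins}.

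Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:ss} defines the two estimators and states the theorems. Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:disc} has closing remarks. The proofs are in the Appendix.

\section{Treatment Decisions with Partially Labeled Data}\label{sec:setup}

Let $X\in\X\subset\mathbb{R}^p$ be a covariate vector with density $f$, let $A\in\{0,1\}$ be the treatment, and let $Y$ be the outcome. The labeled data $\mathcal{O}_i=(Y_i,A_i,X_i)$, $i=1,\ldots,n$, are independent copies of $(Y,A,X)$. The unlabeled data $X_{n+1},\ldots,X_{n+N}$ are further independent copies of $X$. The propensity score $\pi(x)=P(A=1\mid X=x)$ satisfies $0<\pi<1$ on $\X$, and we write $\pi_1=\pi$ and $\pi_0=1-\pi$.

Put $Q(x,a)=E(Y\mid X=x,A=a)$ and $C(x)=Q(x,1)-Q(x,0)$. Under the usual causal assumptions, the best regime treats when $C(x)>0$. With $\tx=(1,x')'$, the linear regime of interest is $I(\beta^{*\prime}\tx>0)$, where
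\[
\beta^*=\Lambda^{-1}E\{\tX C(X)\},\qquad \Lambda=E(\tX\tX').
\]
The matrix $\Lambda$ is invertible because $X$ has a density. The expansion sought for an estimator $\hbeta$ is
\begin{equation}\label{eq:goal}
n^{1/2}(\hbeta-\beta^*)=n^{-1/2}\sum_{i=1}^n\Psi(\mathcal{O}_i)+o_p(1),
\end{equation}
where
\[
\Psi(\mathcal{O}_i)=\left\{\frac{A_i}{\pi(X_i)}-\frac{1-A_i}{1-\pi(X_i)}\right\}\Lambda^{-1}\tX_i\{Y_i-Q(X_i,A_i)\}.
\]
It gives a centered normal limit with covariance $E(\Psi\Psi')$.

\section{Semi-Supervised Estimators and Their Expansions}\label{sec:ss}

\subsection{Nonparametric Imputation}

For a kernel $W$ and a bandwidth $h=h_n$, write $W_h(x)=h^{-p}W(x/h)$ and
\[
\widehat{Q}(x,a)=\frac{\sum_{i=1}^n I(A_i=a)W_h(x-X_i)Y_i}{\sum_{i=1}^n I(A_i=a)W_h(x-X_i)}.
\]
The estimator $\hbeta_{np}$ is the least squares coefficient of $\widehat{Q}(X_j,1)-\widehat{Q}(X_j,0)$ on $\tX_j$ in the unlabeled sample. We use the following conditions.
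\begin{itemize}
\item[(C1)] The functions $Q(\cdot,a)$, $f$ and $\pi$ on $\X$ extend to $r$ times continuously differentiable functions on an open set containing $\X$.
\item[(C2)] The kernel $W$ is even and Lipschitz, has bounded support, and is of order $r\ge2$. That is, $\int W=1$ and its moments of degrees $1,\ldots,r-1$ vanish.
\item[(C3)] $E(Y^2)<\infty$.
\item[(C4)] The set $\X$ is compact and $\inf_{\X}f>0$.
\item[(C5)] $\liminf_{n\to\infty}\inf_{x\in\X}\int_{\X}W_h(x-y)\,dy>0$.
\end{itemize}
After rescaling $h$, we may suppose that $W$ vanishes outside $[-1,1]^p$.

Conditions (C1)--(C4) are those of GLS with the moment assumptions weakened. Their proof takes $X$ to be bounded, and we interpret boundedness and smoothness as in \citet{cc}. Condition (C5) is not on their list, but their proof uses more: it asserts uniform consistency of the denominator on $\X$, which forces the integral in (C5) to tend to one uniformly. Call $\X$ \emph{regular} if it is the closure of a Lipschitz domain, as every convex body is. Then (C5) holds whenever $\X$ is regular, $W\ge0$ and $W(0)>0$.

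Some condition like (C5) is unavoidable. Let $X$ be uniform on $\{0\le x_1\le1,\ 0\le x_2\le x_1^3\}$, and take $r=2$, $h=n^{-1/3}$ and $N=n^2$. The region $x_1\le t$ has probability $t^4$. With probability tending to one, some unlabeled point has $x_1\le h$ while no labeled point has $x_1\le2h$, and the imputed value there is $0/0$.

To measure the effect of the boundary, let $\partial_h=\{x\in\X:x+[-h,h]^p\not\subset\X\}$ and
\[
\eta_h=\operatorname{vol}(\partial_h)\,\sup\bigl\{|Q(y,a)-Q(x,a)|:\ a\in\{0,1\},\ x\in\partial_h,\ y\in\X,\ \|y-x\|_\infty\le h\bigr\}.
\]
We always have $\eta_h=O(h)$, and $\eta_h=O(h^2)$ if $\X$ is regular.

\begin{theorem}\label{thm1}
Let (C1)--(C5) hold, and let $n^{1/2}h^r\to0$, $\log n/(nh^p)\to0$ and $n/N\to0$. Then
\[
n^{1/2}(\hbeta_{np}-\beta^*-b_n)=n^{-1/2}\sum_{i=1}^n\Psi(\mathcal{O}_i)+o_p(1),
\]
where the nonrandom vector $b_n$, defined in \eqref{eq:bn}, satisfies
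\begin{equation}\label{eq:bias}
b_n=O\Bigl(h^r+\eta_h+\frac{h^2}{nh^p}\Bigr).
\end{equation}
Thus $\hbeta_{np}$ satisfies \eqref{eq:goal} if and only if $n^{1/2}b_n\to0$. This holds if $r=2$ and $\X$ is regular. For any $r$, it holds if $n^{1/2}\eta_h\to0$ and $nh^{2p-4}\to\infty$.
\end{theorem}

The condition $nh^{2p-4}\to\infty$ is automatic for $p\le4$. In every dimension it is weaker than the condition $\log n/(n^{1/2}h^p)\to0$ of \citet{cc}.

\subsection{Semi-Nonparametric Imputation}

Fix $\mathcal{K}\ge2$. Independently of the data, split $\{1,\ldots,n\}$ into folds $I_1,\ldots,I_{\mathcal{K}}$ whose sizes differ by at most one. Let $k(i)$ index the fold containing $i$, and let $\widehat{Q}_{-k}$ be the kernel estimator computed without $I_k$. Let $\widehat{\pi}$ be an estimate of $\pi$ computed from the covariates and treatments, with $\widehat{\pi}_1=\widehat{\pi}$ and $\widehat{\pi}_0=1-\widehat{\pi}$. Define
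\begin{align*}
\htheta_a&=\arg\min_\theta\sum_{i=1}^n\frac{I(A_i=a)}{\widehat{\pi}_a(X_i)}\bigl\{Y_i-\widehat{Q}_{-k(i)}(X_i,a)-\theta'\tX_i\bigr\}^2,\\
\widehat{Q}^{(SS)}(x,a)&=\frac1{\mathcal{K}}\sum_{k=1}^{\mathcal{K}}\widehat{Q}_{-k}(x,a)+\htheta_a'\tx.
\end{align*}
The estimator $\hbeta_{SS}$ is defined like $\hbeta_{np}$, with $\widehat{Q}^{(SS)}$ in place of $\widehat{Q}$. Put $\rho_n=\sup_{\X}|\widehat{\pi}-\pi|$.

\begin{theorem}\label{thm2}
Let the assumptions of Theorem~\ref{thm1} hold. Suppose that $\rho_n=O_p(n^{-1/2})$ or, more generally, that
\begin{equation}\label{eq:rho}
\rho_n\bigl(1+n^{1/2}\eta_h+h^{1-p/2}\bigr)=o_p(1).
\end{equation}
Then $\htheta_a=o_p(1)$ for $a=0,1$, and $\hbeta_{SS}$ satisfies \eqref{eq:goal}.
\end{theorem}

GLS write the influence function of $\hbeta_{SS}$ in terms of the limits of $\htheta_0$ and $\htheta_1$. Those limits are zero, so it equals $\Psi$. They ask that $\widehat{\pi}$ be consistent and suggest logistic regression, which gives $\rho_n=O_p(n^{-1/2})$ when correctly specified. If $r=2$, $p\le2$ and $\X$ is regular, then \eqref{eq:rho} asks only for uniform consistency.

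\section{Counterexamples}\label{sec:ex}

Each example satisfies every assumption of GLS, as well as (C5) and regularity of $\X$. All three use the fourth-order kernel
\[
W_*(t)=\tfrac{15}{32}(1-t^2)(3-7t^2)I(|t|\le1).
\]
The calculations are in Appendix~\ref{app:ex} and are not needed for the theorems.

\begin{example}[Boundary bias]\label{ex1}
Let $X$ be uniform on $[0,1]$, with $\pi=1/2$, $Q(x,a)=ax$, $W=W_*$ and $h=n^{-1/5}$. Then $b_n=\kappa h^2(6,-12)'+o(h^2)$ for a constant $\kappa>0$. Since $n^{1/2}h^2\to\infty$, the estimator $\hbeta_{np}$ is not root-$n$ consistent. The term $\eta_h$ cannot be dropped from \eqref{eq:bias}.
\end{example}

\begin{example}[Interior bias]\label{ex2}
Let $X$ be uniform on $[0,1]^5$, with $\pi(x)=1/(2+x_1^2)$, $W(t)=\prod_{l}W_*(t_l)$ and $h=n^{-2/11}$. Let $Q(x,a)=a\,m(x)$, where $m\ge0$ is smooth, not identically zero, and compactly supported in the open cube. Then $\eta_h=0$ for small $h$, yet $\|b_n\|$ has exact order $h^2/(nh^5)=n^{-5/11}$. So \eqref{eq:goal} can fail for $\hbeta_{np}$ in dimension five even when the boundary plays no role.
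\end{example}

\begin{example}[A slow propensity estimate]\label{ex3}
In Example~\ref{ex1}, take $Y=AX$ and $1/\widehat{\pi}(x)=2\{1+J(x)/\log n\}$, where $J$ is the indicator of $[1/4,3/4]$. Then $\widehat{\pi}$ is uniformly consistent, but $\|\hbeta_{SS}-\beta^*\|$ has exact order $h^2/\log n$ in probability. Consistency alone cannot replace \eqref{eq:rho}.
\end{example}

\section{Discussion}\label{sec:disc}

The proof treats the fluctuation of the imputation estimator separately from its mean. The fluctuation needs no rate of convergence for the kernel estimator. Undersmoothing and the order of the kernel matter only for the mean, and a higher order does not in general remove the bias from the boundary or from the random denominator. Refitting with an accurate propensity score removes both. GLS introduced that step to reduce finite-sample bias, and Examples~\ref{ex1} and~\ref{ex2} show that it can also be needed asymptotically.

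\appendix

\section{Proof of Theorem 1}\label{app:1}

We use three textbook facts; for the first two see \citet[Chapters 2 and 3]{blm}.
\begin{itemize}
\item \emph{Bernstein's inequality.} An average of $n$ i.i.d.\ centered variables, bounded by $B$ in absolute value and with variance at most $v$, falls below $-c<0$ with probability at most $\exp\{-nc^2/(2v+2Bc/3)\}$.
\item \emph{The Efron--Stein inequality.} If $R$ is a square-integrable function of $n$ independent variables and $R^{(i)}$ is any function of all but the $i$th, then $\operatorname{var}(R)\le\sum_iE(R-R^{(i)})^2$.
\item \emph{Approximate identities.} If $g\in L^1(\mathbb{R}^p)$, then $W_h*g\to g$ in $L^1$ as $h\to0$.
\end{itemize}
Integrals in $x$ are over $\X$. The symbols $\lesssim$ and $O(\cdot)$ hide nonrandom constants that do not depend on $x$ or on large $n$.

Fix a treatment $a$. Write $m=Q(\cdot,a)$, $D_i=I(A_i=a)$ and $\varepsilon_i=Y_i-Q(X_i,A_i)$. Let $\tau=\pi_af$ and $G(x)=\tx/\pi_a(x)$ on $\X$, both extended by zero. They are bounded, and $\inf_\X\tau>0$. Put
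\[
K_i(x)=D_iW_h(x-X_i),\qquad \htau=\frac1n\sum_{i=1}^nK_i,\qquad \hu=\frac1n\sum_{i=1}^n(Y_i-m)K_i,
\]
so that $\widehat{Q}(\cdot,a)-m=\hu/\htau$. By (C1), (C2) and (C4),
\begin{equation}\label{eq:K}
|K_i|\lesssim h^{-p},\quad E|K_i(x)|\lesssim1,\quad \int|K_i|\lesssim1,\quad (Y_i-m)K_i=\{\varepsilon_i+O(h)\}K_i.
\end{equation}
Hence $|E\hu(x)|\lesssim h$ and $\int\operatorname{var}(\hu)\lesssim(1+E\varepsilon_1^2)/(nh^p)$. Also $E\htau=W_h*\tau$ and $\operatorname{var}\{\htau(x)\}\lesssim1/(nh^p)$. Therefore
\begin{equation}\label{eq:cons}
E\int\hu^2\to0,\qquad E\int|\htau-\tau|\to0.
\end{equation}

\medskip\noindent\emph{Step 1: reduction to an integral.}
We have $E\htau(x)=\tau(x)\int_\X W_h(x-y)\,dy+O(h)$. By (C5), there is a $c\in(0,\inf_\X\tau)$ such that $E\htau\ge3c$ on $\X$ for large $n$. Bernstein's inequality and \eqref{eq:K} give $P\{\htau(x)<2c\}\le\exp(-c'nh^p)$ for some $c'>0$. The function $\htau$ has Lipschitz constant $O(h^{-p-1})$, so each of its values on $\X$ is within $c$ of its value at one of $O(h^{-p(p+1)})=O(n^{p+1})$ fixed points of $\X$. Since $nh^p/\log n\to\infty$, a union bound gives $P(\inf_\X\htau\ge c)\to1$. On this event, $\widehat{Q}(\cdot,a)-m$ equals
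\[
\Delta=\hu\,\phi(\htau),\qquad\text{where }\phi(z)=1/\max(z,c).
\]
The function $\phi$ is bounded and Lipschitz, $\phi(\tau)=1/\tau$ on $\X$, and $E\int\Delta^2\to0$.

Let $g$ be any function built from the labeled data with $\int g^2=O_p(1)$. Chebyshev's inequality, conditional on those data, gives $N^{-1}\sum_{j>n}\tX_jg(X_j)=\int\tx gf+O_p(N^{-1/2})$. Likewise $N^{-1}\sum_{j>n}\tX_j\tX_j'=\Lambda+O_p(N^{-1/2})$. Mark the treatment by a superscript and take $g=C+\Delta^{(1)}-\Delta^{(0)}$. As $n/N\to0$,
\begin{equation}\label{eq:red}
\hbeta_{np}-\beta^*=\Lambda^{-1}(H^{(1)}-H^{(0)})+o_p(n^{-1/2}),\qquad H=\int\tx\,\Delta f=\int G\tau\Delta.
\end{equation}
Define
\begin{equation}\label{eq:bn}
b_n=\Lambda^{-1}E(H^{(1)}-H^{(0)}).
\end{equation}

\medskip\noindent\emph{Step 2: the fluctuation.}
Let $S=n^{-1}\sum_iD_iG(X_i)\varepsilon_i$ and $R=H-S$. A superscript minus means that the term $i=1$ is deleted from every sum, with the factor $1/n$ retained. The limits \eqref{eq:cons} also hold for $\hu^-$ and $\htau^-$. By \eqref{eq:K} and the Lipschitz property of $\phi$,
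\begin{align*}
n(\Delta-\Delta^-)&=(Y_1-m)K_1\phi(\htau)+n\hu^-\{\phi(\htau)-\phi(\htau^-)\}\\
&=\varepsilon_1K_1\phi(\htau)+O\{|K_1|(h+|\hu^-|)\}.
\end{align*}
Integrating against $G\tau$ gives
\begin{equation}\label{eq:loo}
n(R-R^-)=D_1\varepsilon_1Z+O\Bigl\{\int|K_1|(h+|\hu^-|)\Bigr\},
\end{equation}
where $Z=\int W_h(x-X_1)G(x)\tau(x)\phi\{\htau(x)\}\,dx-G(X_1)$.

Both terms in \eqref{eq:loo} tend to zero in mean square. For the second, the Cauchy--Schwarz inequality and the independence of $K_1$ and $\hu^-$ bound the mean square by a constant times $\int E|K_1|\,E(h+|\hu^-|)^2$, which tends to zero. For the first, $Z$ is bounded by a constant, and
\[
\|Z\|\lesssim\|(W_h*G-G)(X_1)\|+\int|W_h(x-X_1)|\,|\htau^-(x)-\tau(x)|\,dx+\frac1{nh^p}.
\]
The right side has expectation tending to zero, because $f$ is bounded, $W_h*G\to G$ in $L^1$, and $\htau^-$ is independent of $X_1$ and satisfies \eqref{eq:cons}. So $Z\to0$ in probability, and $E(\varepsilon_1^2\|Z\|^2)\to0$ by dominated convergence.

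Since $R$ is symmetric in the observations, the Efron--Stein inequality in each coordinate yields
\[
nE\|R-ER\|^2\le E\|n(R-R^-)\|^2\to0.
\]
As $ES=0$, this says
\begin{equation}\label{eq:H}
H=EH+S+o_p(n^{-1/2}).
\end{equation}
Now $\Lambda^{-1}(S^{(1)}-S^{(0)})=n^{-1}\sum_i\Psi(\mathcal{O}_i)$, so \eqref{eq:red} and \eqref{eq:H} give the expansion in the theorem.

\medskip\noindent\emph{Step 3: the mean.}
By symmetry, $E\Delta=E\{(Y_1-m)K_1\phi(\htau^-+K_1/n)\}$. Put $F_x(v)=\{m(x+v)-m(x)\}\tau(x+v)$, read as zero when $x+v\notin\X$. Integrating out $\mathcal{O}_1$ with $X_1=x+ht$ gives
\begin{align}
E\Delta(x)&=E\int W(t)\,\phi\Bigl\{\htau^-(x)+\frac{W(t)}{nh^p}\Bigr\}F_x(ht)\,dt\label{eq:mean}\\
&=E\phi\{\htau^-(x)\}\int W(t)F_x(ht)\,dt+\int V_x(t)F_x(ht)\,dt,\label{eq:split}
\end{align}
where $V_x(t)=W(t)\,E[\phi\{\htau^-(x)+W(t)/(nh^p)\}-\phi\{\htau^-(x)\}]$. The function $V_x$ is even, vanishes outside $[-1,1]^p$, and is $O\{1/(nh^p)\}$.

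Suppose $x\notin\partial_h$. Then $F_x$ has $r$ bounded derivatives on $[-h,h]^p$ and $F_x(0)=0$. By Taylor's formula and (C2), the first integral in \eqref{eq:split} is $O(h^r)$. The second is $O\{h^2/(nh^p)\}$, because $V_x$ is even and $F_x(ht)+F_x(-ht)=O(h^2)$. On $\partial_h$, formula \eqref{eq:mean} directly gives $\int_{\partial_h}|E\Delta|\lesssim\eta_h$. This proves \eqref{eq:bias}, and the remaining assertions follow from it. \qed

\section{Proof of Theorem 2}

Fix $a$ and condition on the folds. Let $\Delta_k$ and $H_k$ be the versions of $\Delta$ and $H$ computed from the sample without $I_k$, and let $\bar H=\mathcal{K}^{-1}\sum_kH_k$. Then $E\int\Delta_k^2\to0$, so $\bar H=o_p(1)$. Least squares reproduces linear functions exactly, so Step~1 gives
\begin{equation}\label{eq:redSS}
\Lambda(\hbeta_{SS}-\beta^*)=(\bar H^{(1)}+\Lambda\htheta_1)-(\bar H^{(0)}+\Lambda\htheta_0)+o_p(n^{-1/2}).
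\end{equation}

Put $w_i=D_i/\pi_a(X_i)$ and $\hw_i=D_i/\widehat{\pi}_a(X_i)$. With probability tending to one, $\max_i|\hw_i-w_i|\lesssim\rho_n$. Hence $\hLambda=n^{-1}\sum_i\hw_i\tX_i\tX_i'=\Lambda+O_p(n^{-1/2}+\rho_n)$. On the events of Step~1, the normal equations for $\htheta_a$ read
\[
\hLambda\htheta_a=S-\frac1n\sum_{i=1}^nw_i\tX_i\Delta_{k(i)}(X_i)+T,\qquad
T=\frac1n\sum_{i=1}^n(\hw_i-w_i)\tX_i\{\varepsilon_i-\Delta_{k(i)}(X_i)\}.
\]
Given the other folds, the terms $w_i\tX_i\Delta_k(X_i)$, $i\in I_k$, are i.i.d.\ with mean $H_k$ and second moment $O(\int\Delta_k^2)=o_p(1)$. Chebyshev's inequality therefore gives $\hLambda\htheta_a=S-\bar H+T+o_p(n^{-1/2})$, that is,
\begin{equation}\label{eq:refit}
\bar H+\Lambda\htheta_a=S+T-(\hLambda-\Lambda)\htheta_a+o_p(n^{-1/2}).
\end{equation}
It remains to check that
\begin{equation}\label{eq:need}
T=o_p(n^{-1/2}),\qquad \rho_n\bar H=o_p(n^{-1/2}).
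\end{equation}
Indeed, these give $\htheta_a=O_p(n^{-1/2}+\|\bar H\|)=o_p(1)$ and $(\hLambda-\Lambda)\htheta_a=o_p(n^{-1/2})$. Then \eqref{eq:redSS} and \eqref{eq:refit} yield \eqref{eq:goal}.

Let $\mathcal{F}$ be generated by all covariates and treatments. Given $\mathcal{F}$, the $\hw_i$ are fixed and the $\varepsilon_i$ are independent and centered.

\medskip\noindent\emph{The parametric rate.}
The sum $n^{-1}\sum_i(\hw_i-w_i)\tX_i\varepsilon_i$ has conditional mean zero and conditional variance $\rho_n^2O_p(n^{-1})$. The rest of $T$ is at most a constant times $\rho_nn^{-1}\sum_i|\Delta_{k(i)}(X_i)|=\rho_no_p(1)$. Since $\bar H=o_p(1)$, this proves \eqref{eq:need} when $\rho_n=O_p(n^{-1/2})$.

\medskip\noindent\emph{Slower rates.}
Let $\gamma_n=n^{-1/2}+\eta_h+h(nh^p)^{-1/2}$, so that \eqref{eq:rho} says $\rho_n\gamma_n=o_p(n^{-1/2})$. Steps~2 and~3 give $\bar H=O_p(\gamma_n)$, so it suffices to show that $T=\rho_nO_p(\gamma_n)$.

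Given $\mathcal{F}$, the vector $T$ is affine in the errors. The coefficient of $\varepsilon_l$ is $O(\rho_nU_l/n)$, where $U_l=1+n^{-1}\sum_{i\le n,\,i\ne l}|W_h(X_i-X_l)|$ satisfies $E(U_l^2\mid\mathcal{O}_l)\lesssim1$. Hence $T-E(T\mid\mathcal{F})=\rho_nO_p(n^{-1/2})$.

Next, $\|E(T\mid\mathcal{F})\|\lesssim\rho_nn^{-1}\sum_i|v_{k(i)}(X_i)|$, where $v_k(x)$ is the average of $K_l(x)\{m(X_l)-m(x)\}$ over $l\notin I_k$. This average has variance $O\{h^2/(nh^p)\}$. Its mean is $\int W(t)F_x(ht)\,dt$, whose absolute value integrates over $\X$ to $O(h^r+\eta_h)$ as in Step~3. Thus $E|v_{k(i)}(X_i)|\lesssim\gamma_n$, which completes the proof. \qed

\section{Calculations for the Examples}\label{app:ex}

In each example $Q(\cdot,0)=0$, so \eqref{eq:mean} gives $EH^{(0)}=0$. We take $a=1$.

\medskip\noindent\emph{Example \ref{ex1}.}
For $0\le s\le1$, let
\[
L(s)=\int_{-s}^1W_*=\tfrac12+\tfrac{15}{32}\bigl(3s-\tfrac{10}3s^3+\tfrac75s^5\bigr),\qquad
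M(s)=\int_{-s}^1tW_*(t)\,dt=\tfrac5{64}(1-s^2)^2(1-7s^2).
\]
The function $L$ increases from $1/2$ on $[0,(3/7)^{1/2}]$ and then decreases to $L(1)=1$. So (C5) holds here, and also for the product kernel on the cube.

By \eqref{eq:mean}, $E\Delta=0$ on $[h,1-h]$ and $E\Delta(1-x)=-E\Delta(x)$. Since $\htau^-(hs)\to L(s)/2$ in probability, $h^{-1}E\Delta(hs)\to M(s)/L(s)$ boundedly. Therefore $EH=(0,-\kappa h^2)'+o(h^2)$ with $\kappa=\int_0^1M/L$. The stated form of $b_n$ follows from $\Lambda^{-1}(0,-1)'=(6,-12)'$.

Finally, $\int_0^1M=0$, and $M$ changes from positive to negative at $s_0=7^{-1/2}$. As $L(s_0)<0.96$, we have $L<L(s_0)$ to the left of $s_0$ and $L>L(s_0)$ to the right. Hence $\kappa=\int_0^1M(s)\{1/L(s)-1/L(s_0)\}\,ds>0$.

\medskip\noindent\emph{Example \ref{ex2}.}
Here $\tau=\pi$, and $E\Delta$ vanishes on a fixed neighborhood of the boundary for small $h$. The first term of \eqref{eq:split} is $O(h^4)=o(n^{-1/2})$. At interior points, $nh^5V_x(t)\to-W(t)^2/\pi(x)^2$ boundedly. With $\partial_t$ denoting differentiation in $x$ along the vector $t$, the even part of $F_x(ht)$ is $h^2(\tfrac12\pi\,\partial_t^2m+\partial_tm\,\partial_t\pi)+o(h^2)$, uniformly. Integration by parts gives
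\[
\int\frac{\tfrac12\pi\,\partial_t^2m+\partial_tm\,\partial_t\pi}{\pi^2}\,dx=\frac32\int m\,\partial_t^2(1/\pi)\,dx=3t_1^2\int m.
\]
The first coordinate of $\Lambda b_n$ is thus
\[
-\{3+o(1)\}\,\frac{h^2}{nh^5}\int m(x)\,dx\int t_1^2W(t)^2\,dt,
\]
and \eqref{eq:bias} supplies the matching upper bound.

\medskip\noindent\emph{Example \ref{ex3}.}
Equations \eqref{eq:redSS} and \eqref{eq:refit} require only $\rho_n=o_p(1)$. All errors are zero, so $S=0$ and the arm $a=0$ contributes nothing. On $[1/4,3/4]$, the numerator $\hu$ of each $\Delta_k$ has mean zero and variance $O(h/n)$, so $T=o_p(n^{-1/2})$. By \eqref{eq:H} and Example~\ref{ex1}, $\bar H=(0,-\kappa h^2)'+o_p(h^2)$. Hence $\htheta_1=-\kappa h^2(6,-12)'+o_p(h^2)$. Also $(\log n)(\hLambda-\Lambda)$ converges in probability to the positive definite matrix $\Gamma=E\{J(X)\tX\tX'\}$. Substituting in \eqref{eq:refit} and \eqref{eq:redSS},
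\[
\frac{\log n}{h^2}\,(\hbeta_{SS}-\beta^*)\to\kappa\,\Lambda^{-1}\Gamma\,(6,-12)'\ne0\quad\text{in probability.}
\]

\begin{thebibliography}{99}

\bibitem[Abadie and Imbens(2006)]{ai}
Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Cattaneo and Jansson(2018)]{cj}
Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. \emph{Econometrica} 86, 955--995.

\bibitem[Chakrabortty and Cai(2018)]{cc}
Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Annals of Statistics} 46, 1541--1572.

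\bibitem[Chen et~al.(2022)]{csa}
Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

\bibitem[Devroye(1991)]{devroye}
Devroye, L. (1991). Exponential inequalities in nonparametric estimation. In G. Roussas (ed.), \emph{Nonparametric Functional Estimation and Related Topics}, 31--44. Kluwer.

\bibitem[Efron and Stein(1981)]{es}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

\bibitem[Gunn et~al.(2022)]{gls}
Gunn, K., Lu, W. and Song, R. (2022). Adaptive semi-supervised inference for optimal treatment decisions with electronic medical record data. arXiv preprint, March 2022.

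\bibitem[Han and Ding(2026)]{hd}
Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

\bibitem[Hansen(2008)]{hansen}
Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} 24, 726--748.

\bibitem[Lin and Han(2022)]{lh}
Lin, Z. and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

\bibitem[Newey(1994)]{newey}
Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. \emph{Econometric Theory} 10, 233--253.

\bibitem[Robins et~al.(2007)]{robins}
Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statistical Science} 22, 544--559.

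\bibitem[Viel et~al.(2025)]{vty}
Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

\end{thebibliography}

\end{document}
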